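# Divergence From Factorizable Distributions by a Single Scaling Step

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of Matúš's upper bound on the information divergence from a hierarchical log-linear model on finite state spaces, including his necessary conditions for equality. It consists of rescaling one product measure once. Neither decompositions of the model nor the existence of maximum-likelihood estimates are needed. A necessary and sufficient condition for equality is also obtained. For state spaces of a common size at least two, and models whose largest generating sets have no common element, short proofs of his results on uniform marginals and matroid representations follow.**

***Index Terms*—Hierarchical model, information divergence, iterative proportional fitting, log-linear model, matroid representation, Shannon entropy.**

## I. Introduction

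Let $X=\prod_{i\in N}X_i$ be a product of finitely many nonempty finite sets, and let $\mathcal A$ be a nonempty family of subsets of $N$. For $I\subseteq N$, write $x_I$ for the projection of $x\in X$ to $X_I=\prod_{i\in I}X_i$. A probability measure (PM) $Q$ on $X$ is *factorizable* if

$$Q(x)=\prod_{I\in\mathcal A}\psi_I(x_I),\qquad x\in X,$$

with some real functions $\psi_I$. The factorizable PMs whose support $\mathsf s(Q)$ is all of $X$ form the hierarchical model $\mathcal E=\mathcal E_{N,\mathcal A}$. For a PM $P$ on $X$, put

$$D(P\|Q)=\sum_{x\in\mathsf s(P)}P(x)\ln\frac{P(x)}{Q(x)},\qquad D(P\|\mathcal E)=\inf_{Q\in\mathcal E}D(P\|Q).$$

The first quantity is $+\infty$ unless $\mathsf s(P)\subseteq\mathsf s(Q)$.

The problem of maximizing the divergence from an exponential family was posed by Ay [1], and the independence model was treated by Ay and Knauf [2]. For general $\mathcal A$, the main theorem of Matúš [3, Theorem 1] bounds $D(P\|\mathcal E)$ in terms of entropies of marginals of $P$ and gives necessary conditions for equality. Its proof iterates a decomposition inequality, which rests on the theory of projections to the closure of $\mathcal E$. For later work see [4]–[6].

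Theorem 1 of Section III contains that theorem in full. It is derived from the single elementary Lemma 1 of Section II. Corollary 1 adds a necessary and sufficient condition for equality. Theorem 2 recovers [3, Theorem 2], which concerns state spaces of equal size.

Section IV gives a short proof of the matroid theorem [3, Theorem 4] under its original assumptions. Section V compares the arguments with the earlier ones. No result of [3] is used in any proof.

## II. Preliminaries

A subset of $N$ is *covered* if it is contained in a member of $\mathcal A$. The marginal of $P$ on $X_I$ is denoted by $P_I$, and the uniform PM on $X_I$ by $U_I$. The space $X_\emptyset$ has one point.

### A. Entropy and Divergence

The following textbook facts on the divergence and the Shannon entropy $H$ are used [7].

(a) $D(P\|Q)\geqslant0$, with equality if and only if $P=Q$.

(b) If $I\subseteq J$, then $H(P_I)\leqslant H(P_J)$. Equality holds if and only if $P_J(x_J)=P_I(x_I)$ for all $x\in\mathsf s(P)$.

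(c) The function $I\mapsto H(P_I)$ is submodular. This is needed only in Section IV.

### B. Scaling Lemma

The PM $R$ in the next proof is one step of the iterative proportional fitting of Deming and Stephan [8]. The formula for the gain in such a step is classical, see [9], [10].

*Lemma 1:* If $Q$ is a factorizable PM with $\mathsf s(P)\subseteq\mathsf s(Q)$ and $J$ is covered, then

$$D(P\|\mathcal E)\leqslant D(P\|Q)-D(P_J\|Q_J).\tag{1}$$

*Proof:* Let

$$R(x)=Q(x)\,\frac{P_J(x_J)}{Q_J(x_J)},$$

where $0/0=0$. This is well defined because $\mathsf s(P_J)\subseteq\mathsf s(Q_J)$. The marginal of $R$ on $X_J$ is $P_J$, so $R$ is a PM. It is positive on $\mathsf s(P)$, and $D(P\|R)$ is the right-hand side of (1).

Since $J$ is covered, the ratio can be absorbed into a factor of $Q$, so that $R=\prod_{I\in\mathcal A}\psi_I$ for some functions $\psi_I$ on $X_I$. Normalizing $\prod_{I\in\mathcal A}(|\psi_I|+\varepsilon)$ gives PMs $R^\varepsilon\in\mathcal E$ that tend to $R$ as $\varepsilon\downarrow0$. Hence $D(P\|\mathcal E)\leqslant D(P\|R^\varepsilon)\to D(P\|R)$. □

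### C. Matching Marginals

The next lemma is the easy direction of the familiar description of maximum-likelihood estimates by their marginals [10], [11]. It serves only for converse statements. Theorems 1–3 do not depend on it.

*Lemma 2:* If $Q$ is a factorizable PM with $\mathsf s(P)\subseteq\mathsf s(Q)$ and $Q_J=P_J$ for all $J\in\mathcal A$, then $D(P\|\mathcal E)=D(P\|Q)$.

*Proof:* Let $R\in\mathcal E$. On $\mathsf s(Q)$, the function $\ln(Q/R)$ is a sum of real functions of $x_J$, $J\in\mathcal A$. It therefore has the same mean under $P$ and $Q$, that is,

$$D(P\|R)-D(P\|Q)=D(Q\|R)\geqslant0.$$

Thus $D(P\|\mathcal E)\geqslant D(P\|Q)$. The opposite inequality is (1) with $J=\emptyset$. □

## III. The Upper Bounds and Their Tightness

*Theorem 1:* Let $I_1,\dots,I_t$ be covered sets, $t\geqslant1$. Put $I^s=I_1\cup\dots\cup I_{s-1}$ and $L=N\setminus I^{t+1}$. Every PM $P$ on $X$ satisfies

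$$D(P\|\mathcal E)\leqslant\ln|X_L|+\sum_{s=2}^tH(P_{I_s\setminus I^s}).\tag{2}$$

Equality in (2) implies $H(P)=H(P_{I_1})$ and

$$H(P_{I_s})=H(P_{I_s\cap I^s})+H(P_{I_s\setminus I^s}),\qquad 2\leqslant s\leqslant t.\tag{3}$$

Theorem 1 of [3] is the case in which the union of the sets $I_s$ is $\bigcup\mathcal A$.

*Proof:* The sets $L,\ I_1,\ I_2\setminus I^2,\dots,I_t\setminus I^t$ are disjoint and their union is $N$. Consider the product PM

$$Q=U_L\times P_{I_1}\times P_{I_2\setminus I^2}\times\dots\times P_{I_t\setminus I^t}.\tag{4}$$

It is factorizable, since the first factor is constant and the others live on covered sets. It is positive on $\mathsf s(P)$. If $b$ denotes the right-hand side of (2), then taking logarithms in (4) gives $D(P\|Q)=b+H(P_{I_1})-H(P)$. By Lemma 1, for every covered $J$,

$$b-D(P\|\mathcal E)\ \geqslant\ \big[H(P)-H(P_{I_1})\big]+D(P_J\|Q_J).\tag{5}$$

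Both terms on the right are nonnegative, which proves (2).

If (2) is tight, both terms vanish. Thus $H(P)=H(P_{I_1})$, and $P_J=Q_J$ for every covered $J$. In particular, $P_{I_s}=Q_{I_s}$. Under $Q$, the block $I_s\setminus I^s$ is independent of all the other coordinates, and (3) follows. □

*Corollary 1:* Equality holds in (2) if and only if $H(P)=H(P_{I_1})$ and the product (4) satisfies $Q_J=P_J$ for all $J\in\mathcal A$.

*Proof:* Necessity has just been shown. Conversely, under these conditions Lemma 2 gives $D(P\|\mathcal E)=D(P\|Q)=b$. □

The case $t=1$ reads as follows.

*Corollary 2:* If $I$ is covered, then $D(P\|\mathcal E)\leqslant\ln|X_{N\setminus I}|$. Equality holds if and only if $H(P)=H(P_I)$ and

$$P_J=P_{J\cap I}\times U_{J\setminus I}\quad\text{for every covered }J.\tag{6}$$

*Remark 1:* Choosing $I\in\mathcal A$ with $|X_I|$ largest gives the bound of [3, Corollary 3], together with a description of all PMs that attain it, for state spaces of arbitrary sizes. When $\mathcal A$ consists of the singletons, this description is [2, Theorem 4.3]. Choosing singletons for $I_2,\dots,I_t$ in (2) gives [3, Corollary 2].

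To state the next result, let

$$r(J)=\max_{I\in\mathcal A}|I\cap J|,\quad J\subseteq N,\qquad\qquad\mathcal A^*=\{I\in\mathcal A\colon|I|=r(N)\}.$$

A *coloop* of $\mathcal A^*$ is an element common to all its members.

*Theorem 2 ([3, Theorem 2]):* Suppose that $|X_i|=d$ for all $i\in N$ and that $D(P\|\mathcal E)=[|N|-r(N)]\ln d$. Then $H(P)=H(P_I)$ for every $I\in\mathcal A^*$. If, moreover, $\mathcal A^*$ has no coloop, then $P_J=U_J$ for every covered $J$.

*Proof:* The bound of Corollary 2 is tight for every $I\in\mathcal A^*$. This gives the first assertion, and also (6) for all these $I$.

The second assertion is proved by induction on $|J|$, the case $J=\emptyset$ being trivial. If $J$ is nonempty and there is no coloop, some $I\in\mathcal A^*$ misses an element of $J$. Then $P_{J\cap I}$ is uniform by induction, and $P_J$ is uniform by (6). □

## IV. Matroid Representations by Partitions

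Throughout this section, $|X_i|=d\geqslant2$ for all $i\in N$. For $J\subseteq N$, let $\mathcal A_J=\{I\cap J\colon I\in\mathcal A\}$. The largest members of $\mathcal A_J$ have $r(J)$ elements.

### A. Rank Functions and Representations

The only fact needed from matroid theory is the description by rank axioms [12, Theorem 1.3.2]. It says that an integer-valued, nondecreasing and submodular function $\rho$ on the subsets of $N$, with $0\leqslant\rho(J)\leqslant|J|$, is the rank function of a matroid. The independent sets of this matroid are those with $\rho(J)=|J|$.

Consider the condition

$$P_J(x_J)=d^{-r(J)},\qquad x\in\mathsf s(P),\ J\subseteq N.\tag{7}$$

Under (7), the support of $P$ consists of $d^{r(N)}$ equiprobable points. For each $i\in N$, partition it according to the value of $x_i$. The common refinement of the partitions with $i\in J$ then has $d^{r(J)}$ blocks of equal size. When $r$ is the rank function of a matroid, such a system is a *partition representation of degree* $d$ in the sense of [13].

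### B. Tightness for All Marginals

*Theorem 3 ([3, Theorem 4]):* Suppose that $|X_i|=d\geqslant2$ for all $i\in N$, that $\mathcal A^*$ has no coloop, and that a PM $P$ satisfies

$$D(P_J\|\mathcal E_{J,\mathcal A_J})=[|J|-r(J)]\ln d,\qquad J\subseteq N.\tag{8}$$

Then (7) holds, and the inclusion maximal members of $\mathcal A$ are the bases of a matroid with the rank function $r$.

*Proof:* By (8) for $J=N$ and Theorem 2, $P_K$ is uniform for every covered $K$.

Given $J\subseteq N$, choose $K\in\mathcal A_J$ with $|K|=r(J)$. The first assertion of Theorem 2, which needs no assumption on coloops, applies to $J$, $\mathcal A_J$ and $P_J$. It gives

$$H(P_J)=H(P_K)=r(J)\ln d.\tag{9}$$

By (b), $P_J(x_J)=P_K(x_K)=d^{-r(J)}$ for $x\in\mathsf s(P)$, which is (7).

By (9) and (c), the function $r$ is submodular. The other rank axioms are clear from its definition. The independent sets of the resulting matroid are the sets with $r(J)=|J|$, that is, the covered sets. Its bases are therefore the inclusion maximal members of $\mathcal A$. □

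*Remark 2:* Conversely, (7) implies (8), as noted for matroids in [3, Remark 8]. Indeed, (7) makes all marginals on covered sets uniform and gives (9). Corollary 2, applied to $J$, $\mathcal A_J$, $P_J$ and the set $K$, then yields (8).

## V. Discussion

The proof of the main theorem in [3] has four stages:

1. It invokes the existence and uniqueness of a PM in the closure of $\mathcal E$ that matches the marginals of $P$ and minimizes the divergence [3, Lemmas 1 and 2].
2. It glues two such PMs, belonging to restricted models, along a common marginal. Showing that the result lies in the closure leads to a decomposition inequality and a condition for its tightness [3, Lemma 3].
3. It uses the tight case to remove the coordinates outside $\bigcup\mathcal A$ [3, Corollary 1].
4. It iterates the decomposition along $I_1,\dots,I_t$, following the equality cases of entropy inequalities at each step.

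Here these stages are replaced by Lemma 1 and the explicit product (4). The only outside facts in the proof of Theorem 1 are (a) and the monotonicity of entropy. The decomposition inequality has uses of its own, see [6, Sec. 5.2], and is not reproved. Neither is the auxiliary Theorem 3 of [3], on which the results above do not depend.

The closest earlier arguments treat special cases. For the independence model, the product of the marginals is the exact minimizer, and the calculation of $D(P\|Q)$ above is that of [2, Lemma 4.1]. Bounding the divergence through a tractable submodel is the method of Montúfar, Rauh, and Ay [5, Sec. 3.1]. For the submodel generated by a single set $I$, the maximum $\ln|X_{N\setminus I}|$ and the maximizers are known from [14] and [4, Sec. 3]. This already gives the inequality in Corollary 2 and the necessity of $H(P)=H(P_I)$.

The choice (4) is in the same spirit. A submodel of such products, however, does not see the sets of $\mathcal A$ that meet several blocks, and these are responsible for (3) and (6). The point added here is that one classical scaling step supplies the missing term $D(P_J\|Q_J)$ in (5). The bound and all its necessary equality conditions are then read from one inequality.

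In [3], the matroid theorem is proved by examining minimal uncovered sets and showing that the maximal members of each $\mathcal A_J$ have equal size. Applying the hypothesis to $J$ itself avoids this step and identifies $r$ with a normalized entropy function. The view of entropy as a polymatroid rank function is due to Fujishige [15]. Matroids arise in a related way from ideal secret-sharing schemes in the work of Brickell and Davenport [16].
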